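# Approximate Gradient Coding with Little or No Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph-based gradient code, the data blocks are the vertices of a $d$-regular graph and the machines are its edges. Glasgow and Wootters showed that if each machine straggles with probability $p$, then optimal decoding has error $p^{d-o(d)}$, provided the spectral gap is $\lambda=d-o(d)$. We determine how far this hypothesis can be weakened. Over large simple graphs with gap at least $\lambda$, the worst-case error is $p^{\min(1,\,1/2+\lambda)d+o(d)}$ when $\lambda\gg 1/d$, and $d^{-4+o(1)}$ when $\lambda\ll 1/d$. Thus, for every $p$, the gap needed for the optimal exponent is $1/2$. With no hypothesis on the gap, the worst-case error is $\Theta(1/(d^4\log d))$, whereas fixed decoding coefficients give $\Omega(1/d)$. Finally, every vertex-transitive graph has error $O(p^d)$, however poorly it expands.

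## I. Introduction

Suppose that a loss $\sum_{i=1}^n f_i(\theta)$, with one term per data block, is minimized by gradient descent on $m$ machines. Some machines may *straggle*, that is, fail to answer in time. A gradient code [2] guards against this by storing each block on several machines, according to an assignment matrix $A\in\mathbb R^{n\times m}$. Machine $j$ reports $\sum_i A_{ij}\nabla f_i(\theta)$, and the server combines the reports using coefficients $w$ that vanish on the stragglers. It obtains $\sum_i\alpha_i\nabla f_i(\theta)$, where $\alpha=Aw$. Under *optimal decoding*, $w$ minimizes $|Aw-\mathbf 1|_2$, and the resulting $\alpha$ is denoted $\alpha^*$.

Glasgow and Wootters [1] take $A$ to be the vertex–edge incidence matrix of a $d$-regular graph $G$. Each machine then holds two blocks, each block is replicated $d$ times, and optimal decoding takes linear time.

**Definition I.1 (Decoding Error).** Let $G(p)$ be obtained by deleting each edge of $G$ independently with probability $p$. With the deleted edges as stragglers, let
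$$\operatorname{err}(G)=\tfrac1n\,\mathbb E\,|\alpha^*-\mathbf 1|_2^2 .$$

A block is lost entirely with probability $p^d$, so $\operatorname{err}(G)\ge p^d$. For a sufficiently large spectral gap $\lambda$, the upper bound in [1, Section IV] has the form $6/n+O(p^{c\lambda})$ with $c<1$. Its exponent approaches the optimum only when $\lambda=d-o(d)$.

**Question 1.** How much expansion does optimal decoding need, and what happens with less?

The following quantity is the best guarantee that a spectral hypothesis can give for large graphs.

**Definition I.2 (Worst-Case Error).** For $0\le\lambda\le d-2\sqrt{d-1}$, let
$$\mathcal E(d,\lambda)=\limsup_{n\to\infty}\ \max\{\operatorname{err}(G): G\text{ is simple and $d$-regular, with $n$ vertices and }\lambda(G)\ge\lambda\}.$$

For every $k\ge3$ there are arbitrarily large simple $k$-regular graphs with gap at least $k-2\sqrt{k-1}$ [19]. We call them Ramanujan graphs. Hence the set above is nonempty for infinitely many $n$, and $\mathcal E(d,\lambda)\ge p^d$.

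### A. Contributions

We answer Question 1 with upper bounds and matching examples. Throughout, $p\in(0,1)$ is fixed, asymptotic notation refers to $d\to\infty$, and implied constants depend only on $p$.

1. **The exact error exponent.** If $\lambda d\to\infty$, then $\mathcal E(d,\lambda)=p^{\min(1,\,1/2+\lambda)d+o(d)}$ (Theorem IV.1). So the hypothesis $\lambda=d-o(d)$ can be replaced by $\lambda\ge1/2$, and $1/2$ cannot be replaced by a smaller constant.

2. **A threshold for exponential decay.** If $\lambda d\to0$, then $\mathcal E(d,\lambda)=d^{-4+o(1)}$ (Theorem V.1).

3. **A tight bound for all regular graphs.** Every simple $d$-regular graph, of any size, has error $O(1/(d^4\log d))$. This is best possible, including the logarithm (Theorem V.1). A bound $O(k^4/d^4)$ holds with $k$ blocks per machine, if any two blocks share at most one machine (Proposition V.6).

4. **Symmetry can replace expansion.** Every connected simple vertex-transitive graph has error at most $(1+O(1/d+d/n))p^d$ (Theorem VI.1).

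### B. Related Work

| Hypothesis on $G$ | Decoding | Worst-case error as $n\to\infty$ | Source |
|---|---|---|---|
| None | Fixed, unbiased | $\ge p/(d(1-p))$ | [1] |
| $\lambda=d-o(d)$ | Optimal | $p^{d-o(d)}$ | [1] |
| Constant $\lambda>1/2$ | Optimal | $(1+o(1))p^d$ | Theorem IV.1 |
| $1/d\ll\lambda\le1/2$ | Optimal | $p^{(1/2+\lambda)d+o(d)}$ | Theorem IV.1 |
| $\lambda\ll1/d$ | Optimal | $d^{-4+o(1)}$ | Theorem V.1 |
| None | Optimal | $\Theta(1/(d^4\log d))$ | Theorem V.1 |
| Connected, vertex-transitive | Optimal | $(1+O(1/d))p^d$ | Theorem VI.1 |

*Table I. Codes from simple $d$-regular graphs under random stragglers.*

Approximate gradient codes were introduced in [3] and studied under random stragglers in [4], [5]; see [7] for a survey. The fractional repetition code has error $p^d$ [4], and [6] bounds the optimal decoding error for ensembles of sparse random matrices. The closest work to ours is [1], whose model and description of $\alpha^*$ we use. That paper also treats covariance, convergence and adversarial stragglers, which we do not.

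A matching in $G(p)$ gives a decoding vector, so matchings in percolated graphs are related. Nearly perfect matchings survive in every regular graph of large degree [8], and [10] studies the vertex-transitive case through its small cuts. Goel, Kapralov and Khanna [9] show that perfect matchings need not survive. Their example joins two vertices by long parallel chains of dense bipartite blocks. Construction II.4 adapts this idea by routing the chains through an expander.

Several tools are borrowed. The blow-up in Section II is Meredith's [11]. Counting cuts by showing that a random process is likely to produce each of them goes back to Karger and Stein [12], and is done with percolation in [13]. The fact that sampling contracts a simple graph to $O(n/d)$ pieces is exploited in [14]. Lemma V.5 is the sampling lemma of Karger, Klein and Tarjan [15], stated for vectors. The decay estimate in Section VI is in the spirit of the reliability bound of [16], and its structural inputs are from [17], [18].

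### C. Organization

Section II describes our examples. Section III expresses the error in terms of components and proves a counting lemma. Sections IV, V and VI treat weak expanders, arbitrary regular graphs and vertex-transitive graphs. Section VII lists open questions. Three routine proofs are in the appendices.

### D. Notation

Logarithms are natural. We write $\mathbf 1_S$ for the indicator vector of $S$ and $\partial S$ for the set of edges leaving $S$. The column of an edge $e=uv$ is $a_e=\mathbf 1_u+\mathbf 1_v$. For a spanning subgraph $H$, $\operatorname{span}(H)$ is the span of its columns.

Let $\mathcal D(g)=\sum_{uv\in E}(g_u-g_v)^2$. The spectral gap $\lambda(G)$ is the minimum of $\mathcal D(g)/|g|_2^2$ over nonzero $g\perp\mathbf 1$. For a regular graph, it is the difference of the two largest adjacency eigenvalues. Taking $g=\mathbf 1_S-\frac{|S|}{n}\mathbf 1$ gives
$$|\partial S|\ge\lambda(G)\,|S|\,(1-|S|/n).\tag{1}$$

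Multigraphs appear as intermediate objects. A loop adds two to the degree and counts as an odd cycle.

## II. Our Constructions

We build both examples as multigraphs and then make them simple.

**Definition II.1 (Blow-up).** Let $M$ be a $d$-regular multigraph with $d\ge3$. To form $\widehat M$, replace each vertex by a copy of $K_{d,d-1}$, and attach the $d$ edge-ends at that vertex to distinct vertices on the larger side of the copy.

The graph $\widehat M$ is simple and $d$-regular, and it is bipartite if $M$ is. We prove the following in Appendix A.

**Lemma II.2.** We have $\operatorname{err}(\widehat M)\ge \operatorname{err}(M)/(2d-1)^2$ and $\lambda(\widehat M)\ge\lambda(M)/(2d+7)$.

The first example uses the fact that a loop takes up two replicas but is removed by one straggler.

**Construction II.3 (Looped Expander).** Let $3\le\beta\le d$ with $\beta\equiv d\pmod 2$. Take a large $\beta$-regular Ramanujan graph and add $(d-\beta)/2$ loops at each vertex.

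The second example has special vertices that can be decoded exactly only through long paths, which rarely survive.

**Construction II.4 (Sources and Sinks).** Let $d\ge5$ and $\ell,r\ge1$ be integers. Let $X$ be a 3-regular Ramanujan graph on $N$ vertices, with $N$ large.

1. Greedily choose vertices $u_1,u_2,\dots$ of $X$ at pairwise distance greater than $2r$. A ball of radius $2r$ has fewer than $3\cdot4^r$ vertices, so we can take their number to be a multiple of $d$ that is at least $N/4^{r+1}$. From each $u_i$, choose a shortest path to some vertex $u_i'$ at distance $r$. These paths are vertex-disjoint.
2. Replace each edge of $X$ by two opposite arcs. Add one further arc along each edge of each chosen path, directed from $u_i$ towards $u_i'$. Then subdivide every arc into a directed *chain* of $\ell$ arcs. Each vertex of $X$ meets at most 8 chains.
3. Split the indices $i$ into groups of size $d$. For each group, add a *source* with an arc to each of its $u_i$, and a *sink* with an arc from each of its $u_i'$. Call the resulting digraph $\Gamma$, and call the sources and sinks *terminals*. Every other node $v$ has equal in-degree and out-degree $k_v\le4$.
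4. Replace each non-terminal $v$ by two vertices $v^+,v^-$ joined by $d-k_v$ parallel edges. A source $v$ gives only $v^+$, and a sink $v$ gives only $v^-$. Each arc $v\to w$ gives an edge $v^+w^-$.

The result is a bipartite $d$-regular multigraph with $O(\ell N)$ vertices.

## III. Characterization of the Error

Let $H$ be a spanning subgraph of $G$. For a bipartite component $C$ of $H$ with sides $|L|\ge|R|$, let $x_C=\mathbf 1_L-\mathbf 1_R$ and $b(C)=|L|-|R|$. We call a component *unbalanced* if it is bipartite and $b(C)\ge1$. Sums over $C$ range over bipartite components.

A vector is orthogonal to $\operatorname{span}(H)$ exactly when it takes opposite values at the ends of each edge of $H$. So the $x_C$ form an orthogonal basis of $\operatorname{span}(H)^\perp$. As in [1, Section III], when $H$ is the surviving graph, the residual $y=\mathbf 1-\alpha^*$ satisfies
$$y=\sum_C\frac{b(C)}{|C|}x_C,\qquad \Psi(H):=|y|_2^2=\langle\mathbf 1,y\rangle=\sum_C\frac{b(C)^2}{|C|}.\tag{2}$$
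Adding edges to $H$ cannot increase $\Psi$.

A *pattern* is an unordered pair of disjoint sets $L,R$ such that the edges of $G$ between $L$ and $R$ form a connected graph on the nonempty set $C=L\cup R$. We denote the pattern by $C$ and define $x_C$ and $b(C)$ as above. An edge is *violated* if $\langle a_e,x_C\rangle\ne0$, which means that it leaves $C$ or lies within one side. The pattern is a bipartite component of $H$ exactly when $H$ omits every violated edge and connects $C$.

Let $c(C)$ be the number of violated edges, and let $\nu(C)=\sum_e|\langle a_e,x_C\rangle|$. Then
$$2c(C)=\nu(C)+|\partial C|.\tag{3}$$
If $G$ is simple and $d$-regular, then $\sum_ea_e=d\mathbf 1$ and $|E(L,R)|\le|C|^2/4$. Hence
$$\nu(C)\ge d\,b(C),\qquad \nu(C)=d|C|-2|E(L,R)|\ge|C|\,(d-|C|/2).\tag{4}$$

Let $I(H)=\sum_Cb(C)$, and let $F(H)$ be the set of edges $e$ of $G$ with $a_e\notin\operatorname{span}(H)$. These are the edges violated by some bipartite component of $H$, so
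$$d\,I(H)\le\sum_C\nu(C)\le2|F(H)|.\tag{5}$$

**Lemma III.1.** If each edge of a simple graph is kept independently with probability $\tau$, the expected number of components is at most $\sum_v\frac{1}{\tau(\deg v+1)}$.

*Proof.* The number of components is $\sum_v1/|C_v|$, where $C_v$ is the component of $v$. Now $|C_v|$ exceeds the number of kept edges at $v$, and $\mathbb E\frac1{1+\mathrm{Bin}(k,\tau)}\le\frac1{\tau(k+1)}$. ∎

The next lemma shows that a union bound over patterns costs almost nothing once $c(C)$ exceeds a large multiple of $|C|/d$.

**Lemma III.2.** For each $\epsilon\in(0,1)$ there is $K=K(p,\epsilon)\ge1$ with the following property. Let $G$ be any simple graph with minimum degree at least $\delta\ge K$, and let $C_v$ be the component of $v$ in $G(p)$. Then for all $v$ and all $k\ge0$,
$$\Pr\big[C_v\text{ is bipartite and }c(C_v)\ge\max(k,\,K|C_v|/\delta)\big]\le p^{(1-\epsilon)k}.$$

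*Proof.* Let $\tau=1-p^{\epsilon/4}$, and choose $K\ge 1$ with $\tau^{3/(\tau K)}\ge p^{\epsilon/2}$. Let $\mathcal P$ be the set of patterns $C\ni v$ with $c(C)\ge K|C|/\delta$. Form an auxiliary graph as the union of two independent rounds, each of which keeps every edge with probability $\tau$. An edge is absent from the union with probability $p^{\epsilon/2}$.

Fix $C\in\mathcal P$. Consider the connected graph on $C$ formed by the edges between its sides, and let $Y$ be its number of components after the first round. A vertex $u\in C$ that meets $k_u$ violated edges has degree $\deg u-k_u$ in this graph, and
$$\deg u-k_u+1\ge\frac{\deg u+1}{1+k_u}.$$
Since $\sum_uk_u\le2c(C)$, Lemma III.1 gives
$$\mathbb EY\le\frac{|C|+2c(C)}{\tau\delta}\le\frac{3c(C)}{\tau K}.$$

Some $Y-1$ further edges connect these components. By Jensen's inequality, the graph is connected after the second round with probability at least $\mathbb E\tau^Y\ge\tau^{\mathbb EY}\ge p^{\epsilon c(C)/2}$. Independently, all violated edges are absent with probability $p^{\epsilon c(C)/2}$.

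Thus the pattern $C$ is the component of $v$ in the auxiliary graph with probability at least $p^{\epsilon c(C)}$. These events are disjoint, so $\sum_{C\in\mathcal P}p^{\epsilon c(C)}\le1$. The probability in the lemma is therefore at most
$$\sum_{C\in\mathcal P:\ c(C)\ge k}p^{c(C)}\le p^{(1-\epsilon)k}.\qquad∎$$

## IV. The Decoding Error with Weak Expansion

**Theorem IV.1.** If $\lambda d\to\infty$, then
$$\mathcal E(d,\lambda)=p^{\min(1,\,1/2+\lambda)\,d+o(d)}.$$
If $\lambda$ is bounded below by a constant greater than $1/2$, then $\mathcal E(d,\lambda)=(1+o(1))p^d$.

The theorem follows from two propositions.

**Proposition IV.2.** For $0\le\lambda\le1$, we have $\mathcal E(d,\lambda)\ge p^{(1/2+\lambda)d+O(\sqrt d)}$.

**Proposition IV.3.** Let $\epsilon$ and $K$ be as in Lemma III.2, and suppose $8K/d\le\lambda\le1$. Then $\mathcal E(d,\lambda)\le\rho+2\rho^2$, where
$$\rho=p^d+p^{(1-\epsilon)((1/2+\lambda)d-2)}.$$

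*Proof (Theorem IV.1).* For the lower bound, use Proposition IV.2 together with $\mathcal E\ge p^d$. For the upper bound, apply Proposition IV.3 with $\min(\lambda,1)$ in place of $\lambda$ and with $\epsilon$ arbitrarily small. ∎

*Proof (Proposition IV.2).* Let $\beta\ge3$ be the least integer with $\beta\equiv d\pmod2$ and $\beta-2\sqrt{\beta-1}\ge\lambda(2d+7)$. Then $\beta\le2\lambda d+O(\sqrt d)$. If $\beta>d$, the claim follows from $\mathcal E\ge p^d\ge p^{(d+\beta)/2}$.

Otherwise, let $M$ be given by Construction II.3. Loops do not affect the gap, so $\lambda(\widehat M)\ge\lambda$ by Lemma II.2. Each vertex of $M$ meets $(d+\beta)/2$ edges, and it contributes $1$ to $\Psi$ if they are all deleted. Hence $\operatorname{err}(\widehat M)\ge p^{(d+\beta)/2}/(2d-1)^2$. ∎

*Proof (Proposition IV.3).* Fix $d$ and $\lambda$, and note that $d\ge8$. Consider a sequence of simple $d$-regular graphs $G$ with gap at least $\lambda$ and $n\to\infty$. We may assume $n\ge4d^2$. Call a component *small* if it has at most $n/2$ vertices.

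**Claim IV.4.** Each vertex lies in a small unbalanced component of $G(p)$ with probability at most $\rho$.

*Proof.* A vertex is isolated with probability $p^d$. Any other small unbalanced component $C$ falls into one of three cases.

- If $|C|\in\{2,3\}$, then $c(C)\ge|\partial C|\ge2d-2$.
- If $4\le|C|\le2d-4$, then (3) and (4) give $c(C)\ge\nu(C)/2\ge2d-4$.
- If $2d-3\le|C|\le n/2$, then (1) gives $|\partial C|\ge\lambda(2d-4)$ and (4) gives $\nu(C)\ge d$. So (3) gives $c(C)\ge(1/2+\lambda)d-2$.

In every case, $c(C)\ge(1/2+\lambda)d-2$. Also $c(C)\ge\lambda|C|/2\ge K|C|/d$ by (1). The claim now follows from Lemma III.2. ∎

By (2), small components contribute at most $\rho$ to $\operatorname{err}(G)$. It remains to handle a component with more than $n/2$ vertices.

Let $\sigma\in\{\pm1\}^V$ be a maximum cut of $G$. Let $H$ be the bipartite graph of crossing edges, and let $\phi$ be the number of other edges. Flipping $\sigma$ on a set $S$ cannot enlarge the cut, so $H$ contains at least half of $\partial S$. Hence $H$ has minimum degree at least $d/2$, and at least $\lambda|S|/4$ edges of $H$ leave each set $S$ with $|S|\le n/2$.

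Let $D_v$ be the component of $v$ in $H(p)=H\cap G(p)$. We apply Lemma III.2 to $H$ with $\delta=d/2$. For every integer $B\ge 1$, it gives
$$\Pr[|D_v|\le n/2]\le p^{1-\epsilon},\qquad \Pr[B<|D_v|\le n/2]\le\eta_B:=p^{(1-\epsilon)\lambda B/4}.\tag{6}$$
Passing to a subsequence, we may assume that $\phi\to\infty$ or that $\phi$ is bounded.

*Case 1: $\phi\to\infty$.* Fix $j$ and $B$. For large $n$, we can choose $j$ edges outside $H$ at pairwise distance greater than $2B$. For each chosen edge $uv$, consider the event that $uv$ survives and $|D_u|,|D_v|>B$. By (6) and Harris's inequality, it has probability at least $\pi=(1-p)(1-p^{1-\epsilon})^2$. These events are determined inside disjoint balls, so they are independent.

Suppose one of them occurs and neither $D_u$ nor $D_v$ is small. Then $D_u=D_v$, and $uv$ closes an odd cycle in a component with more than $n/2$ vertices. So $G(p)$ has a bipartite component of that size with probability at most $(1-\pi)^j+2j\eta_B$. Letting $B\to\infty$ and then $j\to\infty$ gives $\limsup\operatorname{err}(G)\le\rho$.

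*Case 2: $\phi$ is bounded.* Let $Y$ be the fraction of vertices in small unbalanced components of $H(p)$. Define $Y_B$ in the same way, counting only components with at most $B$ vertices. By (6), $\mathbb E[Y-Y_B]\le\eta_B$.

All but at most $2\phi$ components of $H(p)$ are components of $G(p)$, so $\mathbb EY_B\le\rho+2\phi B/n$. Changing one edge changes $Y_B$ by at most $2B/n$, so $\operatorname{Var}Y_B\to0$ by the Efron–Stein inequality. Letting $n\to\infty$ and then $B\to\infty$, we obtain
$$\limsup\mathbb EY\le\rho,\qquad\limsup\mathbb EY^2\le\rho^2.$$

Every component $D$ of $H(p)$ has $b(D)=|\sum_{v\in D}\sigma_v|$. Moreover, $d\,|\sum_{v\in V}\sigma_v|=|\sum_e\langle a_e,\sigma\rangle|\le2\phi$. So a component with more than $n/2$ vertices has $b(D)\le nY+2\phi/d$. Therefore
$$\frac{\Psi(G(p))}n\le\frac{\Psi(H(p))}n\le Y+2\Big(Y+\frac{2\phi}{dn}\Big)^2.$$
Taking expectations completes the proof. ∎

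**Remark IV.5.** If $G$ is bipartite, every unbalanced pattern has $c(C)=\nu(C)\ge d$. For bipartite graphs, the same proof therefore gives error $p^{d-o(d)}$ as soon as $\lambda d\to\infty$.

**Remark IV.6.** The theorem needs $n$ to be large. For even $d$, add a perfect matching to the larger side of $K_{d,d-1}$. This graph has gap at least $d-1$ and error at least $p^{d/2}/(2d-1)^2$.

## V. The Decoding Error without Expansion

**Theorem V.1.**

1. Every simple $d$-regular graph $G$ has $\operatorname{err}(G)=O(1/(d^4\log d))$.
2. There is $c=c(p)>0$ such that $\mathcal E(d,\lambda)=\Theta(1/(d^4\log d))$ whenever $\lambda\le c/(d\log^2d)$.
3. If $\lambda d\to0$, then $\mathcal E(d,\lambda)=d^{-4+o(1)}$.

Both lower bounds are attained by bipartite graphs.

For the upper bound, let the edges arrive at independent exponential times of mean one, and let $G_s$ be the graph at time $s$. Then $G(p)$ is distributed as $G_t$, where $t=\log(1/p)$. For any function $\Phi$ of subgraphs,
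$$\frac{\mathrm d}{\mathrm ds}\mathbb E\,\Phi(G_s)=\mathbb E\sum_e\big[\Phi(G_s+e)-\Phi(G_s)\big].\tag{7}$$
We first bound $I=|y|_1$ and then pass to $\Psi=|y|_2^2$.

**Lemma V.2.** For every simple $d$-regular $G$, we have $\mathbb E\,I(G_{2t/3})=O(n/(d^2\log d))$.

**Lemma V.3.** For every simple $d$-regular $G$, we have $\mathbb E\,\Psi(G_t)=O\big(\mathbb E\,I(G_{2t/3})/d^2+n/d^5\big)$.

**Proposition V.4.** Let $\gamma=8(1-p)^\ell$. If $\gamma\le1/2$ and $\gamma^r\le1/(4d)$, then the multigraph $M$ of Construction II.4 has $\lambda(M)=\Omega(1/\ell^2)$ and $\operatorname{err}(M)=\Omega(1/(\ell4^rd^2))$.

*Proof (Theorem V.1).* Part 1 follows from the two lemmas, and it gives the upper bounds in Parts 2 and 3. Proposition V.4 and Lemma II.2 give arbitrarily large simple bipartite graphs with
$$\lambda(\widehat M)=\Omega\Big(\frac1{d\ell^2}\Big),\qquad\operatorname{err}(\widehat M)=\Omega\Big(\frac1{\ell4^rd^4}\Big).$$
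For Part 2, take $r=1$ and the least $\ell$ with $\gamma\le1/(4d)$, so that $\ell=\Theta(\log d)$. For Part 3, let $\ell\to\infty$ slowly enough that $\ell\le\log d$ and $\lambda d\ell^2\to0$. Then we can take $r=\lceil\log(4d)/\log(1/\gamma)\rceil=o(\log d)$. ∎

*Proof (Proposition V.4).* The gap is bounded in Appendix B. For the error, we may assume that all edges $v^+v^-$ survive, since this can only decrease $\Psi$. The components of $M(p)$ then correspond to those of $\Gamma(p)$, with directions ignored. For each component, $b$ is the absolute difference between its numbers of sources and sinks.

Fix a source. For each $i$ in its group, let $K_i$ be the component of $u_i$ in $\Gamma(p)$ with the terminals removed. The expected number of surviving self-avoiding paths from $u_i$ that consist of $k$ whole chains is at most $\gamma^k$.

Every other neighbour of a terminal is at distance at least $r$ from $u_i$ in $X$. So with probability at least $1-d\gamma^r\ge3/4$, the source is the only terminal in its component. That component then consists of the source and the sets $K_i$.

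Each node of $K_i$ is reached by whole chains, possibly followed by part of one more chain. Hence
$$\mathbb E|K_i|\le\sum_{k\ge0}\gamma^k\Big(1+8\sum_{j\ge1}(1-p)^j\Big)\le\frac{16}p.$$
By Markov's inequality, $\sum_i|K_i|\le64d/p$ with probability at least $3/4$.

Thus with probability at least $1/2$, the source is the only terminal in a component with $b=1$ and $O(d)$ vertices. This component contributes $\Omega(1/d)$ to (2). There are at least $N/(4^{r+1}d)$ sources, and $M$ has $O(\ell N)$ vertices, which gives the bound. ∎

The proof of Lemma V.2 uses the following sampling lemma twice.

**Lemma V.5 (cf. [15]).** From a finite family of vectors in a space of dimension $k$, select each independently with probability at least $\pi$. The expected number of vectors outside the span of the selected ones is at most $k/\pi$.

*Proof.* Examine the vectors in order, and call one *new* if it lies outside the span of those selected before it. A new vector is selected with conditional probability at least $\pi$, and at most $k$ new vectors are selected. So the expected number of new vectors is at most $k/\pi$. Every vector outside the final span is new. ∎

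Let $\tau=1-e^{-t/3}$, and let $U(H)\le I(H)$ be the number of unbalanced components of $H$. Neither $U$ nor $I$ increases when an edge is added.

*Proof (Lemma V.2).* By Lemma III.1, the expected codimension of $\operatorname{span}(G_{t/6})$ is $O(n/d)$. Apply Lemma V.5 modulo this span, selecting the edges that arrive during $(t/6,t/3]$. This gives
$$\mathbb E|F(G_{t/3})|=O(n/d).\tag{8}$$

Condition on $G_{t/3}$, and write $F=F(G_{t/3})$ and $U=U(G_{t/3})$. If an edge of $F$ has an end at a vertex $u$ of a bipartite component $C$, give that end the sign $x_C(u)$. The signs at $C$ sum to $\sum_e\langle a_e,x_C\rangle=d\,b(C)\ge0$. Pair each negative end at $C$ with a distinct positive end at $C$. If $b(C)=0$, this pairs all ends at $C$.

Linking edges through paired ends partitions $F$ into *trails*, each with at most two unpaired ends. For a trail $T$, let $a_T=\sum_{e\in T}a_e$ and $z_T=(\langle a_T,x_C\rangle)_C$. Paired ends cancel, so $z_T$ is supported on the $U$ unbalanced components and $|z_T|_1\le2$.

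Let $C'$ range over the bipartite components of $G_{2t/3}$. Each $x_{C'}$ is a signed sum of the vectors $x_C$ with $C\subseteq C'$. Thus $\langle a_T,x_{C'}\rangle$ is a linear function of $z_T$, and
$$d\,b(C')=\sum_T\langle a_T,x_{C'}\rangle,\qquad\sum_{C'}|\langle a_T,x_{C'}\rangle|\le2.$$

Call a trail *complete* if all its edges arrive by time $2t/3$. A complete trail has $\langle a_T,x_{C'}\rangle=0$ for every $C'$. By linearity, so does any trail whose vector $z_T$ lies in the span of the vectors of complete trails. Hence $d\,I(G_{2t/3})$ is at most twice the number of trails outside this span.

Let $k=\log d/(2\log(1/\tau))$. At most $|F|/k$ trails have more than $k$ edges. The others are complete independently, each with probability at least $\tau^k=d^{-1/2}$. By Lemma V.5 and (5),
$$d\,\mathbb E[I(G_{2t/3})\mid G_{t/3}]\le\frac{2|F|}k+2\sqrt d\,U\le\Big(\frac2k+\frac4{\sqrt d}\Big)|F|.$$
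Taking expectations and using (8) proves the lemma. ∎

*Proof (Lemma V.3).* For a subgraph $H$ with residual $y$, let $\Delta=\sum_e\langle a_e,y\rangle^2$. Let $J$ be the set of edges of $F(H)$ with both ends in unbalanced components. We first show that
$$d\,\Psi\le\sqrt{\Delta\,(d\,I+3|J|)}.\tag{9}$$

In this argument, $C$ ranges over unbalanced components. Let $E_C$ be the set of edges from $C$ to vertices in no unbalanced component, and let $g_C=\sum_{e\in E_C}\langle a_e,x_C\rangle$. Then $|g_C|\le|E_C|$. Also $g_C=d\,b(C)-\sum_{e\in J}\langle a_e,x_C\rangle$, so $\sum_C|g_C|\le d\,I+2|J|$. By (2) and Cauchy–Schwarz,
$$
\begin{aligned}
d\,\Psi=\sum_e\langle a_e,y\rangle&=\sum_Cg_C\frac{b(C)}{|C|}+\sum_{e\in J}\langle a_e,y\rangle\\
&\le\Big(\sum_C|E_C|\frac{b(C)^2}{|C|^2}+\sum_{e\in J}\langle a_e,y\rangle^2\Big)^{1/2}\Big(\sum_C|g_C|+|J|\Big)^{1/2}.
\end{aligned}
$$
The first bracket equals $\Delta$, which proves (9).

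Now take $H=G_s$ for $s\in[2t/3,t]$. Put $\psi(s)=\mathbb E\Psi$ and $W(s)=\mathbb E[d\,I+3|J|]$. By (9) and Cauchy–Schwarz,
$$d^2\psi^2\le W\cdot\mathbb E\Delta.\tag{10}$$
An edge of $J$ either merges two unbalanced components or creates an odd cycle in one, so adding it decreases $U$. By (7), $\int_{2t/3}^t\mathbb E|J|\,\mathrm ds\le\mathbb E\,U(G_{2t/3})$. Hence
$$\int_{2t/3}^tW\,\mathrm ds\le(td+3)\,\mathbb E\,I(G_{2t/3}).\tag{11}$$

Let $Q$ be the orthogonal projection onto $\operatorname{span}(H)^\perp$. Adding $e\in F(H)$ decreases $\Psi$ by exactly $\langle a_e,y\rangle^2/|Qa_e|_2^2$. We have $|Q\mathbf 1_u|_2^2\le1/|C_u|$, where $C_u$ is the component of $u$. So $|Qa_e|_2^2\le8/(\tau d)$ if both ends of $e$ have degree at least $\tau d/2$ in $H$. By the Chernoff bound, a vertex has smaller degree with probability at most $e^{-\tau d/8}$. Since $|\langle a_e,y\rangle|\le2$ always, (7) gives
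$$\mathbb E\Delta\le\frac8{\tau d}\,(-\psi')+4nd\,e^{-\tau d/8}.\tag{12}$$

We may assume that $d$ is large and $\psi(t)>n/d^5$. Since $\psi$ is nonincreasing and $W\le3nd$, (10) gives $\mathbb E\Delta\ge n/(3d^9)$ throughout the interval. So the last term of (12) is at most $\mathbb E\Delta/2$. Combining (10) and (12) yields $(1/\psi)'\ge\tau d^3/(16W)$. Therefore
$$\frac1{\psi(t)}\ge\frac{\tau d^3}{16}\int_{2t/3}^t\frac{\mathrm ds}W\ge\frac{\tau d^3}{16}\cdot\frac{(t/3)^2}{\int_{2t/3}^tW\,\mathrm ds}.$$
The lemma follows from (11). ∎

Glasgow and Wootters ask for an analysis that allows more blocks per machine. Apart from the logarithm, the argument above provides one.

**Proposition V.6.** Suppose $A\in\{0,1\}^{n\times m}$ has $d$ ones in each row and at most $k$ in each column, and any two rows share at most one column. Then $\frac1n\mathbb E|\alpha^*-\mathbf 1|_2^2=O(k^4/d^4)$.

*Proof.* Let the columns $a_e$ arrive as before, and keep the notation $Q,F,y,\psi$. Suppose $j$ columns through row $v$ have arrived. Subtracting $1/(j+1)$ times their sum from $\mathbf 1_v$ shows that $|Q\mathbf 1_v|_2^2\le k/(j+1)$. The codimension of the span is $\sum_v|Q\mathbf 1_v|_2^2$, so the proof of (8) gives $\mathbb E|F|=O(kn/d)$ at all times $s\ge t/3$.

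We always have $|Qa_e|_2^2\le k$. Unless $e$ meets a row with $j<\tau d/2$, we also have $|Qa_e|_2^2\le2k^3/(\tau d)$. By the Chernoff bound, $\mathbb E\sum_{e\in F}|Qa_e|_2^2=O(k^4n/d^2)$.

Applying Cauchy–Schwarz to $d|y|_2^2=\sum_{e\in F}\langle a_e,y\rangle$ and using (7), we get $d^2\psi^2\le(-\psi')\cdot O(k^4n/d^2)$. Integrating $(1/\psi)'$ over $[t/3,t]$ finishes the proof. ∎

## VI. The Decoding Error of Vertex-Transitive Graphs

In [1], vertex-transitivity serves to make the gradient estimate unbiased and to bound its covariance. We show that it also suffices for near-optimal error.

**Theorem VI.1.** Every connected simple vertex-transitive graph $G$ of degree $d$ on $n$ vertices satisfies
$$p^d\le\operatorname{err}(G)\le\Big(1+O\Big(\frac1d+\frac dn\Big)\Big)p^d.$$

We use two known facts about such graphs. The first is Mader's theorem [17]: $|\partial S|\ge d$ whenever $\emptyset\ne S\ne V$. The second follows from Xu's work on restricted edge-connectivity [18], and we prove it in Appendix C for completeness.

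**Lemma VI.2.** In a connected simple bipartite vertex-transitive graph of degree $d\ge2$ on $n$ vertices, $|\partial S|\ge2d-2$ whenever $2\le|S|\le n-2$.

*Proof (Theorem VI.1).* We may assume that $d$ is large.

**Claim VI.3.** Every pattern with $|C|\ge2$ has $\nu(C)\ge2d-2$, unless $G$ is bipartite and $|C|\ge n-1$.

*Proof.* If $G$ is bipartite, use $\nu(C)\ge|\partial C|$ and Lemma VI.2. Otherwise, the bipartite double cover of $G$ is connected and vertex-transitive. In the cover, the set $(L\times\{0\})\cup(R\times\{1\})$ has boundary of size $d|C|-2|E(L,R)|=\nu(C)$. Apply Lemma VI.2 to this set. ∎

Let $Z(H)=\dim\operatorname{span}(G)-\dim\operatorname{span}(H)$. This is the number of bipartite components of $H$, minus one if $G$ is bipartite. Let $Z_1(H)$ be the number of isolated vertices. An isolated vertex has $\nu=d$, so (5) and the claim give
$$2|F(H)|\ge(2d-2)Z(H)-d\,Z_1(H).$$
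Adding an edge of $F(H)$ decreases $Z$ by one. By (7), the function $\zeta(s)=\mathbb EZ(G_s)$ satisfies
$$\zeta'(s)=-\mathbb E|F(G_s)|\le-(d-1)\zeta(s)+\tfrac12nd\,e^{-sd}.$$
Since $\zeta(0)\le n$, it follows that $\zeta(s)\le n(1+d/2)e^{-(d-1)s}$. As $\mathbb E|F(G_s)|$ is nonincreasing,
$$\zeta(t)=O(nd\,p^d),\qquad\mathbb E|F(G_t)|\le d\,\zeta(t-1/d)=O(nd^2p^d).\tag{13}$$

Let $K=K(p,1/5)$ be as in Lemma III.2. We divide the unbalanced components of $G_t$ into four classes and bound the contribution of each to $\operatorname{err}(G)$.

1. *Isolated vertices* contribute $p^d$.

2. *Components with $c(C)<K|C|/d$* have $b(C)/|C|\le2K/d^2$, by (3) and (4). By (5), together they contribute at most $4K|F(G_t)|/d^3$ to $\Psi$. By (13), they contribute $O(p^d/d)$ to the error.

3. *Components with $c(C)\ge\max(3d/2-1,\,K|C|/d)$* contain a given vertex with probability $O(p^{6d/5})$, by Lemma III.2. So they contribute $O(p^{6d/5})$.

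4. *Any other component* has $|C|\ge2$ and $c(C)<3d/2-1$. If $|C|\le n-2$, then (3), the claim and Mader's theorem would give $2c(C)\ge3d-2$. So $|C|\ge n-1$, and $b(C)\le2$ by (3) and (4). There is at most one such component. It exists only if $\mathbf 1\notin\operatorname{span}(G_t)$, which forces $Z(G_t)\ge1$. Its contribution is thus at most $4\zeta(t)/(n(n-1))=O(p^d\,d/n)$.

Adding the four bounds proves the theorem. ∎

**Remark VI.4.** By (2) and transitivity, $\mathbb E\alpha^*=(1-\operatorname{err}(G))\mathbf 1$. The unbiased rescaling of $\alpha^*$ therefore has error $\operatorname{err}(G)/(1-\operatorname{err}(G))$. This matches the lower bound $p^d/(1-p^d)$ of [1] up to a factor $1+O(1/d+d/n)$.

## VII. Conclusion

Under random stragglers, the worst-case error of graph-based gradient codes changes behaviour at two values of the spectral gap. At $\lambda=\Theta(1/d)$ it passes from polynomial to exponential decay. Its exponent then grows linearly in $\lambda$ and becomes optimal at $\lambda=1/2$. We leave three questions open.

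1. Taking $\ell$ constant in Proposition V.4 gives error at least $d^{-O(1)}$ at a gap $c/d$, while Proposition IV.3 gives error $e^{-\Omega(d)}$ at a gap $8K/d$. Is there a sharp threshold between these constants?
2. The convergence bounds of [1] also depend on the norm of the covariance matrix of $\alpha^*$. What is its worst case as a function of $\lambda$?
3. For $k\ge3$, can Proposition V.6 be improved by a factor of $\log d$, as it can for graphs?

## Appendix A. Proof of Lemma II.2

For the error, suppose that all edges inside the copies of $K_{d,d-1}$ survive. This can only decrease $\Psi$. The components then correspond to those of $M(p)$. Bipartiteness and $b$ are preserved, because the sides of each copy differ in size by one. The component sizes and the number of vertices are both multiplied by $2d-1$, so (2) gives the first bound.

For the gap, let $g\perp\mathbf 1$ be a vector on $\widehat M$. Write $g=\bar g+h$, where $\bar g$ is constant on each copy and $h$ has mean zero on each copy. Split $\mathcal D=\mathcal D_{\rm in}+\mathcal D_{\rm out}$ according to whether an edge belongs to a copy or comes from $M$.

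The graph $K_{d,d-1}$ has gap $d-1$, so $|h|_2^2\le\mathcal D_{\rm in}(g)/(d-1)$. The edges from $M$ form a matching, so $\mathcal D_{\rm out}(h)\le2|h|_2^2$. By the triangle inequality and Cauchy–Schwarz,
$$\frac{\lambda(M)}{2d-1}|\bar g|_2^2\le\mathcal D_{\rm out}(\bar g)\le\Big(\sqrt{\mathcal D_{\rm out}(g)}+\sqrt{\tfrac2{d-1}\mathcal D_{\rm in}(g)}\Big)^2\le\frac{d+1}{d-1}\mathcal D(g).$$
Since $\lambda(M)\le2d$ and $d\ge3$,
$$\lambda(M)|g|_2^2\le\frac{(2d-1)(d+1)+2d}{d-1}\,\mathcal D(g)\le(2d+7)\,\mathcal D(g).\qquad∎$$

## Appendix B. The Spectral Gap in Proposition V.4

Partition the vertices of $M$ into parts $W_v$, indexed by $v\in V(X)$. The part $W_v$ contains $v^+$, $v^-$, and the vertices arising from interior nodes of chains that start at $v$. Each terminal joins the part of one of its neighbours. Every part is connected and has at most $B=8\ell$ vertices. For every edge $vw$ of $X$, some edge of $M$ joins $W_v$ to $W_w$.

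Let $g\perp\mathbf 1$ be a vector on $M$, and define $\tilde g$ on $X$ by $\tilde g_v=g_{v^+}$. Let $\mathcal D_v$ be the contribution to $\mathcal D(g)$ of the edges inside $W_v$. Cauchy–Schwarz along a path gives $(g_u-\tilde g_v)^2\le B\mathcal D_v$ for all $u\in W_v$. So if the edge $uu'$ joins $W_v$ to $W_w$, then
$$(\tilde g_v-\tilde g_w)^2\le3\big(B\mathcal D_v+(g_u-g_{u'})^2+B\mathcal D_w\big).$$
Summing over the edges of $X$ gives $\mathcal D_X(\tilde g)\le9B\,\mathcal D(g)$. If $\mu$ is the mean of $\tilde g$, then
$$|g|_2^2\le|g-\mu\mathbf 1|_2^2\le2B^2\mathcal D(g)+2B\,|\tilde g-\mu\mathbf 1|_2^2\le\Big(2+\frac{18}{\lambda(X)}\Big)B^2\,\mathcal D(g).$$
As $\lambda(X)\ge3-2\sqrt2$, we conclude that $\lambda(M)=\Omega(1/\ell^2)$. ∎

## Appendix C. Proof of Lemma VI.2

Let $\kappa$ be the minimum of $|\partial S|$ over $2\le|S|\le n-2$, and suppose $\kappa<2d-2$. Let $S$ be a smallest minimizer, so that $|S|\le n/2$. Bipartiteness gives $|\partial S|\ge|S|(d-|S|/2)$, which forces $|S|\ge2d-1$.

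Suppose that an automorphism maps $S$ to a different set $S'$ that meets $S$.

- If $|S\cap S'|\ge2$, then $|S\cup S'|\le n-2$. The inequality $|\partial(S\cap S')|+|\partial(S\cup S')|\le2\kappa$ makes $S\cap S'$ a smaller minimizer.
- If $|S\cap S'|=1$, then $|S\setminus S'|=|S'\setminus S|\ge2$. The inequality $|\partial(S\setminus S')|+|\partial(S'\setminus S)|\le2\kappa$ makes $S\setminus S'$ a smaller minimizer.

Both cases are impossible, so every automorphism that maps a vertex of $S$ into $S$ preserves $S$. By transitivity, all vertices of $S$ have the same number of neighbours outside $S$. This number is positive because the graph is connected. Hence $\kappa\ge|S|\ge2d-1$, a contradiction. ∎
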